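# On the atomic capacity of deep generative networks and their exact error in maximum mean discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many atoms a ReLU generative network of width $W$ and depth $L$ can produce in $\mathbb R^d$, and whether this number limits its accuracy on general targets. We prove that, as $W,L\to\infty$, the largest $n$ for which every distribution with $n$ atoms can be approximated arbitrarily well is $(1+o(1))W^2L/(d+1)$. This holds uniformly for all widths $W\ge d$, whereas the number is at most $d$ when $W<d$. We then determine the worst-case error over all targets in maximum mean discrepancy. For the Gaussian, Laplacian and inverse multiquadric kernels, normalized to one on the diagonal, it is $(\frac12+o(1))\sqrt{d/(W^2L)}$ for every absolutely continuous source. For the worst continuous kernel bounded by one, the constant $\frac12$ is replaced by $1$.

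## 1 Introduction

Deep generative models represent a complicated distribution as the image of a simple one under a neural network. A basic way to analyze them, developed by Yang, Li and Wang [18], passes through discrete distributions. They showed that a ReLU network of width $W\ge 7d+1$ and depth $L\ge2$ can bring any absolutely continuous source arbitrarily close to any distribution on $\mathbb R^d$ with at most
$$
\frac{W-d-1}{2}\Big\lfloor\frac{W-d-1}{6d}\Big\rfloor\Big\lfloor\frac L2\Big\rfloor+2
$$
atoms. For large $W$ and $L$ this is about $W^2L/(24d)$. They deduced that every target can be approximated in maximum mean discrepancy (MMD) with error $160\sqrt{d/(W^2L)}$, when the kernel is bounded by one.

It is not clear how much this route loses. In function approximation, bit extraction typically replaces $W^2L$ by $W^2L^2$, so one may expect even the order of the MMD bound to be improvable. How many atoms can a generator really produce? What happens when the width is comparable to the output dimension? And what is the true worst-case error in MMD?

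### 1.1 Our contributions

For discrete targets, we find the capacity to first order: it is $W^2L/(d+1)$. The main point is that this remains true down to the smallest possible width $W=d$, where the output alone occupies a whole hidden layer. Adding one neuron per layer to a network of width $d-1$ therefore raises the capacity from at most $d$ to about $dL$. The matching upper bound holds for every source of fixed dimension, however irregular.

For arbitrary targets, we find the worst-case MMD error together with its constant. The order $\sqrt{d/(W^2L)}$ cannot be improved by bit extraction, by large weights, or by increasing the dimension of the source. The best constant valid for all bounded continuous kernels is $1$. For the three kernels listed in [18], the constant is exactly $\frac12$.

### 1.2 Related work

Approximation by generative networks was studied in [1, 12, 14, 18], and the discrete construction of [18] is used in the error analysis of GANs in [9]. The MMD bounds of [12, 18] are upper bounds obtained by sampling. We know of no matching lower bound. The optimality remark in [18] concerns the exact representation of splines. It does not bound the number of atoms, since many functions generate the same distribution and only limits of distributions are required. Huang, Pang, Wang and Lin [10] proved Wasserstein lower bounds for recurrent generators with arbitrary sources, using random tests as in Dudley [5]. We use the same device for the upper bound in Theorem 2.2.

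Interpolation of real data with $O(1)$ parameters per number was obtained in [4, 20]. The deep versions of these constructions, like that of [18], reserve one neuron per output coordinate in each layer to accumulate results. They therefore give nothing at $W=d$. Width $d$ is known to suffice for universal approximation in $L^p$ when the input is scalar and $d\ge2$ [11, 13], but these results do not determine the capacity. Our construction draws on two older ideas: treating at once all points that lie on a hyperplane [3, 20], and letting each layer of a narrow network change one region while preserving what has already been built [8].

Bit extraction was introduced in [2] and gives the optimal function approximation rates in [15, 19]. The contrast between finite labels, for which depth counts twice, and real labels, for which it counts once, is discussed in [17]. Our MMD construction uses both kinds of storage.

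### 1.3 Notation and definition

Let $\sigma(x)=\max\{x,0\}$. We write $\mathcal{NN}(W,L)$ for the ReLU networks with between $1$ and $L$ hidden layers, each of at most $W$ neurons, and an affine output layer. A generator maps $\mathbb R^m$ to $\mathbb R^d$. By padding, we may give it exactly $L$ layers of $W$ neurons. It then has $mW$ input weights and
$$
P:=(L-1)W^2+(L+d)W+d
$$
other parameters.

The push-forward of the source $\nu$ by $\phi$ is $\phi_\#\nu$. The set of distributions on $\mathbb R^d$ supported on at most $n$ points is $\mathcal P(n)$. We fix $p\in[1,\infty)$ and denote the Wasserstein distance by $\mathcal W_p$. A distribution $\mu$ is *reachable* if
$$
\inf_{\phi\in\mathcal{NN}(W,L)}\mathcal W_p(\mu,\phi_\#\nu)=0 .
$$
For a bounded positive definite kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, put $\|\xi\|_K^2=\iint K\,d\xi\,d\xi$ for finite signed measures $\xi$. Then
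$$
\mathrm{MMD}(\mu,\gamma)=\|\mu-\gamma\|_K=\sup_{\|f\|_{\mathcal H_K}\le1}\int f\,d(\mu-\gamma).
$$
The letter $C$ denotes absolute constants, which may change from line to line.

## 2 Exact capacity of generative networks

### 2.1 Discrete targets in Wasserstein distances

**Definition 2.1 (Atomic capacity).** $N_\nu(W,L)$ is the largest $n$ such that every $\mu\in\mathcal P(n)$ is reachable.

**Theorem 2.2.** *Let $\nu$ be an absolutely continuous distribution on $\mathbb R^m$, and let $\delta=1/W+1/\sqrt L$. If $W\ge d$, then*
$$
(1-C\delta)\frac{W^2L}{d+1}\le N_\nu(W,L)\le\frac{P+mW+1}{d+1}.
$$
*If $W<d$, then $N_\nu(W,L)\le W+1$. Both upper bounds hold for every Borel probability measure $\nu$.*

For $d\le W$ we have $P+1\le(1+3/W)W^2L$. Hence $N_\nu(W,L)\sim W^2L/(d+1)$ as $W,L\to\infty$, uniformly in $d\le W$ and in $\nu$, provided that $m=o(WL)$. Each atom costs $d$ parameters for its position and one for its mass. For empirical distributions and a uniform source, the last parameter can be saved.

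**Theorem 2.3.** *Let $\mu=\frac1n\sum_{j=1}^n\delta_{x_j}$.*

1. *If $\nu$ is uniform on $[0,1]$, $W\ge d$ and $n\le(1-C\delta)W^2L/d$, then $\mu$ is reachable.*
2. *If $n>P/d$ and the $nd$ coordinates of the $x_j$ are algebraically independent over $\mathbb Q$, then $\mu$ is not reachable from any absolutely continuous source, of any dimension.*

The independence condition holds almost surely for an i.i.d. sample from a density.

### 2.2 Arbitrary targets in maximum mean discrepancy

We now study
$$
\mathcal E_\nu(W,L):=\sup_\mu\ \inf_{\phi\in\mathcal{NN}(W,L)}\mathrm{MMD}(\mu,\phi_\#\nu),
$$
where $\mu$ ranges over all probability distributions on $\mathbb R^d$. We consider two conditions on the kernel.

**Assumption 2.4.** $K$ is continuous and $K(x,x)\le\kappa$ for all $x$.

**Assumption 2.5.** $K(x,x)=\kappa>0$ for all $x$, and there are $\alpha,c>0$ such that, for $x\ne y$,
$$
\kappa-K(x,y)\le c|x-y|^\alpha,\qquad |K(x,y)|\le c|x-y|^{-\alpha}.
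$$

The second assumption implies the first. It holds for the Gaussian, Laplacian and inverse multiquadric kernels.

**Theorem 2.6.** *Suppose that $K$ satisfies Assumption 2.5 and that $\nu$ is absolutely continuous on $\mathbb R^m$. For all $W$ and $L$,*
$$
\mathcal E_\nu(W,L)\ge\frac12\sqrt{\frac{\kappa d}{P}} .
$$
*Moreover, for fixed $d$, $K$ and $\nu$, as $\min\{W,L\}\to\infty$,*
$$
\mathcal E_\nu(W,L)=\Big(\frac12+o(1)\Big)\sqrt{\frac{\kappa d}{W^2L}} .
$$

The constant $\frac12$ cannot be obtained by approximating the target with $n\approx P/d$ atoms. Indeed, if $K\ge0$, every $\gamma\in\mathcal P(n)$ has $\|\gamma\|_K\ge\sqrt{\kappa/n}$, while a widely spread target has norm close to zero. Our generator produces many more atoms. It spends its real parameters on locating the $n$ heaviest clusters of a sample, describes the points of these clusters with finitely many bits, and scatters the remaining mass.

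Without decay of the kernel, this gain can disappear.

**Theorem 2.7.** *Suppose that $K$ satisfies Assumption 2.4 and that $\nu$ is absolutely continuous. For fixed $d$, $K$ and $\nu$, as $\min\{W,L\}\to\infty$,*
$$
\mathcal E_\nu(W,L)\le(1+o(1))\sqrt{\frac{\kappa d}{W^2L}} .
$$
*For every $d$ there is an integrally strictly positive definite kernel satisfying Assumption 2.4 for which equality holds for every such $\nu$.*

Sampling also gives $\mathcal E_\nu\le\sqrt{\kappa/N_\nu}$. Thus, under Assumption 2.5, Theorems 2.2 and 2.6 determine $\mathcal E_\nu$ within a factor $(2+o(1))\sqrt{1+1/d}$, uniformly in $d\le W$.

## 3 Proofs of main theorems

### 3.1 Construction of discrete distributions

Call a continuous map on a compact set *$(W,L)$-computable* if it is a uniform limit of networks in $\mathcal{NN}(W,L)$ on that set. We use the following rules freely.

- Uniform limits of computable maps are computable, so data may be perturbed into general position.
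- Depths add under composition. To see this, approximate the outer map first and then use the continuity of its approximant. Affine maps cost no depth.
- A bounded real quantity can be carried along with one extra neuron per layer, since $x=\sigma(x+R)-R$ for large $R$.

Suppose that $W\ge d$ and that a bounded $\mathbb R^d$-valued map $g$ is $(W,L-2)$-computable on every compact subset of an open set of full $\nu$-measure. Then $g_\#\nu$ is reachable. Indeed, apply the clipping $x\mapsto R-\sigma(2R-\sigma(x+R))$ to each output coordinate and use dominated convergence. Under Assumption 2.4, weak convergence implies convergence in MMD, so reachable distributions are also MMD limits of generated ones.

In all constructions we project the source onto its first coordinate, and so assume $m=1$.

The next lemma replaces the usual accumulator. The inputs wait on a line. Each layer bends one piece of the line into its final position and leaves the finished pieces fixed.

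**Lemma 3.1.** *Let $t_1<\dots<t_n$ and $e,x_1,\dots,x_n\in\mathbb R^W$. Split $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_k$. Suppose that for every $\ell$:*

1. *the vectors $e$ and $x_j$, $j\in I_\ell$, are linearly independent;*
2. *some linear functional $h_\ell$ vanishes on these vectors and is positive on all $x_j$ from earlier blocks.*

*Then there is $\phi\in\mathcal{NN}(W,k)$ with $\phi(t_j)=x_j$ for all $j$, which is affine on $[t_j,t_{j+1}]$ whenever $j$ and $j+1$ lie in the same block.*

*Proof.* Put $t_{n+1}=t_n+1$ and fix $\ell$. Choose vectors $v_r$, $r\in I_\ell$, such that
$$
F_\ell(t):=te+\sum_{r\in I_\ell}v_r\,\sigma(t_{r+1}-t)
$$
satisfies $F_\ell(t_j)=x_j$ for $j\in I_\ell$. This system is triangular with positive diagonal. Hence it is solvable, and $e$ together with the $v_r$ spans the same space as $e$ together with the $x_j$, $j\in I_\ell$. In particular, $e$ and the $v_r$ are independent and annihilated by $h_\ell$.

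Take linear functionals $\rho_r$ with $\rho_r(e)=\rho_r(v_r)=1$ and $\rho_r(v_s)=0$ for $s\ne r$. Define
$$
\lambda_r(x)=\rho_r(x)+\Lambda h_\ell(x)-t_{r+1},\qquad T_\ell(x)=x+\sum_{r\in I_\ell}v_r\,\sigma(-\lambda_r(x)).
$$
For large $\Lambda$, every $\lambda_r$ is nonnegative on the convex hull of the earlier blocks, so $T_\ell$ fixes this hull. Also $T_\ell(te)=F_\ell(t)$, which equals $te$ from the first node of the next block onward. Therefore $T_k\circ\dots\circ T_1(te)=F_\ell(t)$ between the first and last nodes of block $\ell$.

It remains to count neurons. Since $\sigma(-u)=\sigma(u)-u$,
$$
T_\ell(x)=\Big(x-\sum_r v_r\lambda_r(x)\Big)+\sum_r v_r\,\sigma(\lambda_r(x)).
$$
The linear part of the bracket annihilates every $v_r$, so its rank is at most $W-|I_\ell|$. On a bounded set it can be carried by that many neurons. The second sum uses $|I_\ell|$ neurons. Thus $T_\ell$ is one hidden layer of width $W$. ∎

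The atoms of a distribution may be listed in any order. This freedom lets us apply the lemma with no spare coordinate.

**Lemma 3.2.** *Let $d\ge3$ and $x_1,\dots,x_n\in\mathbb R^d$. After a suitable reordering, $j\mapsto x_j$ is $(d,\lceil n/(d-2)\rceil)$-computable on $\{1,\dots,n\}$.*

*Proof.* Translate the points so that their last coordinates are positive. Let $e=e_1$, and let $\bar x_j\in\mathbb R^{d-1}$ be $x_j$ with its first coordinate removed. We may assume that any $d-1$ or fewer of the $\bar x_j$ are independent, because a sequence of perturbations has a subsequence along which the resulting order is constant.

If $n\ge d-1$, the $\bar x_j$ generate a full-dimensional polyhedral cone different from $\mathbb R^{d-1}$. It has a facet, whose hyperplane contains exactly $d-2$ of the $\bar x_j$. The functional defining this facet is positive on all the others. Make these $d-2$ points the last block, remove them, and repeat. When at most $d-2$ points remain, they form the first block. Lemma 3.1 now applies. ∎

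With two spare coordinates, the order can be prescribed.

**Lemma 3.3.** *Let $y_0,\dots,y_{kw-1}\in\mathbb R^w$, and let $F$ be the piecewise linear interpolant with $F(i)=y_i$. Then $t\mapsto(t,F(t))$ is $(w+2,k)$-computable on $\bigcup_{\ell=0}^{k-1}[\ell w,\ell w+w-1]$.*

*Proof.* Let block $\ell$ consist of the indices $\ell w,\dots,\ell w+w-1$. After a translation and a perturbation, all first coordinates $y_{i,1}$ are positive and the vectors of each block form a basis. For $i$ in block $\ell$, set $x_i=(i,y_i,\ell y_{i,1})\in\mathbb R^{w+2}$. Apply Lemma 3.1 with $t_i=i$, $e=(1,0,0)$ and $h_\ell(t,y,s)=\ell y_1-s$, where $y_1$ is the first coordinate of $y$. On block $\ell'$ this functional equals $(\ell-\ell')y_{i,1}$, as required. ∎

The following three lemmas are proved in the appendix. The first is standard digit extraction. The other two say that a threshold, and a coordinate of a stored vector, each cost about one parameter.

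**Lemma 3.4.** *Let $W\ge4$ and $M\in\mathbb N$. The map $z\mapsto(z,\lfloor z\rfloor)$ is computable on compact subsets of $(0,M)\setminus\mathbb Z$ with width $W$ and depth at most $C(1+\log M/\log W)$. The same holds for the quotient and remainder of an integer in $[0,M)$ by a fixed positive integer.*

**Lemma 3.5.** *Let $W\ge4$, $z_1<\dots<z_{n-1}$ and $J(z)=\#\{i:z_i<z\}$. The map $z\mapsto(z,J(z))$ is computable on compact sets avoiding the $z_i$, with width $W$ and depth at most*
$$
\frac{n}{(W-3)^2}+C\Big(1+\frac{\log n}{\log W}\Big).
$$

**Lemma 3.6.** *Let $w=W-4>d$ and $x_0,\dots,x_{n-1}\in\mathbb R^d$. The map $j\mapsto x_j$ is computable on $\{0,\dots,n-1\}$ with width $W$ and depth at most*
$$
\frac{nd}{w(w-1)}+\frac{w}{w-d}+C\Big(1+\frac{\log n}{\log W}\Big).
$$

### 3.2 Proof of Theorem 2.2

*Lower bound.* We may assume that $\delta$ is below a small absolute constant. Let $\mu=\sum_{j=0}^{n-1}p_j\delta_{x_j}$ with $p_j>0$ and $n\le W^2L$. We claim that, after reordering, $j\mapsto x_j$ is computable with width $W$ and depth at most
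$$
(1+C\delta)\frac{nd}{W^2}+C\sqrt L. \tag{1}
$$
If $W-4\ge(1+L^{-1/2})d$, this follows from Lemma 3.6, because $w/(w-d)\le1+\sqrt L$. Otherwise $d(d-2)\ge(1-C\delta)W^2$, and it follows from Lemma 3.2.

With this order fixed, choose thresholds such that $\nu(J=j)=p_j$. By Lemma 3.5 and (1), the map $z\mapsto x_{J(z)}$ is computable with depth at most
$$
(1+C\delta)\frac{n(d+1)}{W^2}+C\sqrt L .
$$
This is at most $L-2$ when $n\le(1-C'\delta)W^2L/(d+1)$ for a large absolute constant $C'$, and then $\mu$ is reachable. Rounding $n$ down is absorbed in the constant.

*Upper bounds.* If $W<d$, the range of every network lies in an affine subspace of dimension $W$. Affine independence is an open condition, so a distribution charging $W+2$ affinely independent points is not reachable.

Now let $W$ be arbitrary, put $\Theta=P+mW$, and suppose that all of $\mathcal P(n)$ is reachable. Below $k\to\infty$, and implied constants do not depend on $k$. Let $\mathcal M_k$ consist of the distributions $\sum_{j=0}^{n-1}p_j\delta_{x_j}$ with
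$$
x_j\in(2je_1+[0,1]^d)\cap k^{-1}\mathbb Z^d,\qquad p_j\in k^{-1}\mathbb Z,\qquad p_j\ge\frac1{2n}.
$$
Then $|\mathcal M_k|\gtrsim k^{(d+1)n-1}$. Distinct members are at $\mathcal W_1$-distance at least $1/(2nk)$. Indeed, if their masses differ, then mass $1/k$ must move between cubes at distance at least $1$. Otherwise some atom of one member is at distance at least $1/k$ from the support of the other.

For each $\mu\in\mathcal M_k$, choose a network $\phi_\mu$ with $\mathcal W_1$-error below $1/(8nk)$. Let $\bar\phi_\mu$ be its coordinatewise clipping to $[0,2n]^d$, which does not increase the error. Coupling through the source gives
$$
\int|\bar\phi_\mu-\bar\phi_{\mu'}|\,d\nu\ge\frac1{4nk}\qquad(\mu\ne\mu').
$$
Draw $z\sim\nu$, a uniform coordinate $i$, and a uniform $\tau\in(0,2n)$, independently. The test $\mathbf 1\{\phi(z)_i>\tau\}$ distinguishes $\phi_\mu$ from $\phi_{\mu'}$ with probability at least $1/(8n^2dk)$. By a union bound, some list of $O(k\log k)$ tests distinguishes all pairs.

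The answer to a fixed test is determined by the signs of $O(1)$ polynomials of degree at most $L+1$ in the $\Theta$ parameters. We take one polynomial for each activation pattern and each neuron or output. Warren's bound [16], in the form of [7, Corollary 2.1], states that $s\ge\Theta$ polynomials of degree at most $D$ in $\Theta$ variables realize at most $(8eDs/\Theta)^\Theta$ sign vectors in $\{-,0,+\}^s$. Therefore
$$
k^{(d+1)n-1}\lesssim(k\log k)^\Theta ,
$$
which forces $(d+1)n-1\le\Theta$. ∎

### 3.3 Proof of Theorem 2.3

For an absolutely continuous source, the input weights cannot help to position atoms.

**Lemma 3.7.** *Let $\nu$ be absolutely continuous on $\mathbb R^m$, and let the coordinates of $x_1,\dots,x_N\in\mathbb R^d$ be algebraically independent over $\mathbb Q$. Let $\phi_k\in\mathcal{NN}(W,L)$ and $\epsilon_k\to0$. Then, along a subsequence,*
$$
\nu(|\phi_k-x_j|\le\epsilon_k)\to0
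$$
*for all but at most $P/d$ indices $j$.*

*Proof.* On the set of inputs with activation pattern $\omega\in\{0,1\}^{WL}$ we have
$$
\phi_k(z)=M_{k,\omega}z+c_\omega(\theta_k).
$$
Here $\theta_k\in\mathbb R^P$ lists the parameters other than the input weights, and $c_\omega$ is a polynomial map with integer coefficients.

Pass to a subsequence along which, for every $j$ and $\omega$, the $\nu$-measure of
$$
E_{k,j,\omega}=\{z:|M_{k,\omega}z+c_\omega(\theta_k)-x_j|\le\epsilon_k\}
$$
converges. Call $j$ exceptional if the limit is positive for some $\omega=\omega_j$. The conclusion holds for all other indices.

Let $j$ be exceptional and $\omega=\omega_j$. If $M_{k,\omega}\ne0$, then $E_{k,j,\omega}$ lies in a slab of thickness $2\epsilon_k/\|M_{k,\omega}\|$. By tightness and absolute continuity, the $\nu$-measure of a slab tends to zero with its thickness, uniformly in its position and direction. Hence $\|M_{k,\omega}\|=O(\epsilon_k)$. For large $k$ the sets $E_{k,j,\omega}$ meet a fixed ball, so $c_{\omega_j}(\theta_k)\to x_j$.

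If more than $P/d$ indices were exceptional, the components of the maps $c_{\omega_j}$ would form a list of more than $P$ polynomials in $P$ variables. They would satisfy a nonzero polynomial relation over $\mathbb Q$. This relation would pass to the coordinates of the $x_j$, a contradiction. ∎

*Proof of Theorem 2.3.* For the first part, compute $\lfloor nz\rfloor$ by Lemma 3.4 and apply (1). For the second, convergence to $\mu$ in $\mathcal W_p$ would give $\epsilon_k\to0$ with $\nu(|\phi_k-x_j|\le\epsilon_k)\to1/n$ for every $j$. This contradicts Lemma 3.7. ∎

### 3.4 Proof of Theorem 2.6

*Lower bound.* Let $n=\lfloor P/d\rfloor$, and take $x_1,\dots,x_{2n}$ as in Lemma 3.7. Let $\mu_k$ be uniform on $\{kx_1,\dots,kx_{2n}\}$, and choose $\phi_k$ with
$$
\mathrm{MMD}(\mu_k,(\phi_k)_\#\nu)\le\mathcal E_\nu(W,L)+1/k.
$$
Apply Lemma 3.7 to $\phi_k/k$ with $\epsilon_k=k^{-1/2}$. We obtain a subsequence and a set $S$ of $n$ indices such that $\nu(|\phi_k-kx_j|\le\sqrt k)\to0$ for $j\in S$.

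Put $f_k=\sum_{j\in S}K(\cdot,kx_j)$. The decay of $K$ gives
$$
\|f_k\|_{\mathcal H_K}^2\to n\kappa,\qquad\int f_k\,d\mu_k\to\frac\kappa2,\qquad\int f_k\circ\phi_k\,d\nu\to0 .
$$
Hence $\mathcal E_\nu(W,L)\ge\frac12\sqrt{\kappa/n}\ge\frac12\sqrt{\kappa d/P}$.

For the upper bound, we need to split the source into many small parts without storing a threshold for each.

**Lemma 3.8.** *Fix an absolutely continuous $\nu$ on $\mathbb R$ and $G\in\mathbb N$. Let $B,W,L\to\infty$ with $B\le W^2L$. There are step functions $b:\mathbb R\to\{0,\dots,B-1\}$ and $a:\mathbb R\to\{0,\dots,G-1\}$ such that the masses $p_j=\nu(Gb+a=j)$ satisfy*
$$
\sum_jp_j^2\le\frac{1+o(1)}{BG}.
$$
*On compact sets avoiding finitely many points, $(b,a)$ is computable with width $W$ and depth $(1+o(1))B/W^2+O(\log L)$.*

*Proof.* Let $b$ index $B$ consecutive intervals of $\nu$-measure $1/B$. Put $h=B^{-2}$, let $\bar z$ be $z$ clipped to $[-B+h/2,B-h/2]$, and set
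$$
a(z)=\lfloor(\bar z+B)/h\rfloor\bmod G.
$$
The depth bound follows from Lemmas 3.4 and 3.5.

Partition $\mathbb R$ into the cells $-B+Gh\,[i,i+1)$, $i\in\mathbb Z$. Let $f$ be the density of $\nu$ and $f_B$ its cellwise average, so that $\|f-f_B\|_{L^1}\to0$. Call a cell good if it lies in $[-B,B]$ and $b$ is constant on it. On a good cell, $a$ takes each value on a fraction $1/G$ of the length.

The union $Z$ of the other cells is covered by $\{|z|\ge B-Gh\}$ and a set of length $O(G/B)$, so $\nu(Z)\to0$. Thus
$$
\sum_j\Big|p_j-\frac1{BG}\Big|\le\|f-f_B\|_{L^1}+2\nu(Z)\to0 .
$$
Since $p_j\le1/B$, we conclude that $\sum_jp_j^2\le1/(BG)+o(1/B)$. ∎

If the $X_j$ are independent samples from $\mu$, then $\mathbb E\|\mu-\sum_jp_j\delta_{X_j}\|_K^2\le\kappa\sum_jp_j^2$. Hence for every $\mu$ there are points $X_j$ such that $\hat\mu=\sum_jp_j\delta_{X_j}$ satisfies
$$
\|\mu-\hat\mu\|_K^2\le(1+o(1))\frac{\kappa}{BG}, \tag{2}
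$$
where the $o(1)$ does not depend on $\mu$.

*Upper bound.* Fix $\eta\in(0,1/4)$ and set
$$
n=\Big\lfloor(1-3\eta)\frac{W^2L}{d}\Big\rfloor,\quad B=\lceil\eta n\rceil,\quad G=\lceil\eta^{-3}\rceil,\quad N=BG,\quad R=\lceil N^{2/\alpha}\rceil .
$$
Then $N\ge n/\eta^2$ and $R^{-\alpha}=o(1/n)$. Implied constants may now depend on $\eta$, $d$ and $K$, but not on $\mu$. Take $X_0,\dots,X_{N-1}$ as in (2).

Join two indices if their points are at distance less than $R$, and call the connected components clusters. Let $\pi_1\ge\pi_2\ge\cdots$ be their masses, padded with zeros. Keep the first $n$ clusters and discard the rest. The discarded masses satisfy Stechkin's inequality with its sharp constant (cf. [6, Theorem 2.5]):
$$
\sum_{i>n}\pi_i^2\le\pi_n(1-n\pi_n)\le\frac1{4n}. \tag{3}
$$

Pick a point $\xi_i$ in each kept cluster, and put $\xi_0=0$. If $j$ belongs to a kept cluster $i$, set $i(j)=i$ and let $u_j\in\mathbb Z^d$ be a nearest lattice point to $R(X_j-\xi_i)$. If $j$ is discarded, set $i(j)=0$ and $u_j=jR^2e_1$. In both cases $\|u_j\|_\infty\le NR^2$. Define
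$$
Y_j=\xi_{i(j)}+u_j/R,\qquad\gamma=\sum_jp_j\delta_{Y_j}.
$$
Kept points move by at most $\sqrt d/R$. Different clusters are at distance at least $R$, and so are the points $Y_j$ with discarded indices. Assumption 2.5 and (3) therefore give
$$
\begin{aligned}
\Big\|\sum_{\text{kept}}p_j(\delta_{X_j}-\delta_{Y_j})\Big\|_K^2&\le2c(\sqrt d/R)^\alpha=o(1/n),\\
\Big\|\sum_{\text{discarded}}p_j\delta_{X_j}\Big\|_K^2&\le\kappa\sum_{i>n}\pi_i^2+cR^{-\alpha}\le\frac{\kappa+o(1)}{4n},\\
\Big\|\sum_{\text{discarded}}p_j\delta_{Y_j}\Big\|_K^2&\le\kappa\sum_jp_j^2+cR^{-\alpha}\le\frac{\kappa\eta^2+o(1)}{n}.
\end{aligned}
$$
Together with (2), these yield
$$
\mathrm{MMD}(\mu,\gamma)\le\Big(\frac12+2\eta+o(1)\Big)\sqrt{\kappa/n}. \tag{4}
$$

It remains to show that $\gamma$ is reachable. Let $U=2NR^2+1$. For each value of $b$, consider the $G$ indices $j=Gb+a$. The numbers $i(j)$ and the coordinates of $u_j$, the latter shifted by $NR^2$, form $G(d+1)$ digits in base $U$. Pack them into one integer $H_b<U^{G(d+1)}\le(WL)^{O(1)}$. The network works in four stages, each carrying only $O(1)$ extra numbers.

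1. Compute $(b,a)$ by Lemma 3.8.
2. Compute $H_b$ by Lemma 3.6 with output dimension one.
3. Extract all digits of $H_b$ by Lemma 3.4, in $O(\log L)$ layers. Select those belonging to $a$ in two more layers, using $D_a=\sum_{a'}\sigma(D_{a'}-U|a-a'|)$ for digits $D_0,\dots,D_{G-1}$.
4. Compute $\xi_{i(j)}$ by Lemma 3.6 and add $u_j/R$.

The total depth is at most
$$
(1+o(1))\frac{2B+(n+1)d}{W^2}+O(\log L)\le\big((1+2\eta)(1-3\eta)+o(1)\big)L,
$$
which is eventually below $L-2$. So $\gamma$ is reachable, and letting $\eta\to0$ in (4) completes the proof. ∎

### 3.5 Proof of Theorem 2.7

Fix $G\ge2$ and let $B=\lfloor(1-1/G)W^2L/(Gd+1)\rfloor$. By Lemmas 3.8 and 3.6, the distribution $\hat\mu$ in (2) requires depth
$$
(1+o(1))\frac{B+BGd}{W^2}+O(\log L),
$$
so it is eventually reachable. The upper bound follows from (2) on letting $G\to\infty$.

For the example, take $\kappa=1$ and a sequence $x_1,x_2,\dots$ with algebraically independent coordinates. For each $n\ge5$ and $k\in\mathbb N$, take a translate $S_{n,k}$ of $\{x_1,\dots,x_{n^2}\}$. Let $\psi_{n,k,j}:\mathbb R^d\to[0,1]$ be continuous, equal to $1$ at the $j$-th point of $S_{n,k}$, and supported within distance $1/k$ of that point. Choose the translates and the supports so that all supports are disjoint and form a locally finite family.

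Put $\Psi_{n,k}=\sum_j\psi_{n,k,j}$ and $\tau_n=n^{-1/2}$. Choose a continuous $g:\mathbb R^d\to(0,1]$ with $g^2\le\tau_n$ on the support of each $\Psi_{n,k}$. Define
$$
K(x,y)=g(x)g(y)e^{-|x-y|^2}+\sum_{n,k}\Big(\tau_n\Psi_{n,k}(x)\Psi_{n,k}(y)+(1-2\tau_n)\sum_j\psi_{n,k,j}(x)\psi_{n,k,j}(y)\Big).
$$
This kernel is continuous and satisfies $K(x,x)\le1$. It is integrally strictly positive definite, because its first term is and the other terms are positive definite.

Given large $W$ and $L$, let $n=\lfloor P/d\rfloor$. Let $\phi_k$ approximate the uniform distribution on $S_{n,k}$ within $\mathcal E_\nu(W,L)+1/k$. Apply Lemma 3.7 to the correspondingly translated networks. Along a subsequence, the integrals $\int\psi_{n,k,j}\circ\phi_k\,d\nu$ converge to numbers $c_j$, at most $n$ of which are nonzero. With $s=\sum_jc_j\le1$, the Cauchy–Schwarz inequality gives
$$
\begin{aligned}
\mathcal E_\nu(W,L)^2&\ge\tau_n(1-s)^2+(1-2\tau_n)\sum_j(c_j-n^{-2})^2\\
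&\ge\tau_n(1-s)^2+(1-2\tau_n)\frac{s^2}{n}-\frac2{n^2}\\
&\ge\Big(\frac1{\tau_n}+\frac n{1-2\tau_n}\Big)^{-1}-\frac2{n^2}=\frac{1-o(1)}n .
\end{aligned}
$$
Since $n\sim W^2L/d$, this proves the theorem. ∎

## 4 Conclusion

A ReLU generator can devote asymptotically all of its parameters to the positions and masses of atoms, as soon as its width reaches the output dimension. The number of atoms it can position also determines its worst-case error in MMD, including the constant.

The analysis has three limitations. The constants are identified only when both width and depth grow, and the constant $\frac12$ only for fixed $d$. The weights of our networks are unbounded. Finally, the hardest targets in Theorem 2.6 are spread over distances much larger than the bandwidth of the kernel, so the lower bound does not apply to targets in a fixed ball. It would be interesting to find how the error depends on the radius of that ball.

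## A Remaining proofs

### A.1 Proof of Lemma 3.4

Let $\beta=\lfloor W/2\rfloor$ and $u_i=\beta^i\lfloor z/\beta^i\rfloor$. Then $u_i=0$ for $i=\lceil\log_\beta M\rceil$, and
$$
u_{i-1}=u_i+\beta^{i-1}\sum_{r=1}^{\beta-1}\mathbf 1\{z-u_i>r\beta^{i-1}\}.
$$
On a compact set avoiding the integers, each indicator is a difference of two ReLUs. One layer of $2(\beta-1)+2\le W$ neurons thus maps $(z,u_i)$ to $(z,u_{i-1})$, and $u_0=\lfloor z\rfloor$. To divide an integer $j$ by $q$, take $z=(j+\frac12)/q$. ∎

### A.2 Proof of Lemma 3.5

We search a tree with $w+1$ branches per node, where $w=W-3$. For $i\ge n$, add increasing thresholds $z_i$ to the right of the compact set. Then $z>z_i$ if and only if $J(z)\ge i$.

Put $J_s=\lfloor J/(w+1)^s\rfloor$ and $k=\lceil\log_{w+1}n\rceil$. We have $J_k=0$ and
$$
J_{s-1}=(w+1)J_s+\sum_{r=1}^w\mathbf 1\{z>y_r\},\qquad y_r=z_{((w+1)J_s+r)(w+1)^{s-1}} .
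$$
The vector $(y_1,\dots,y_w)$ is a function of the integer $J_s\in[0,n/(w+1)^s)$. Lemma 3.3 computes it together with $J_s$ in $\lceil n/(w(w+1)^s)\rceil$ layers. Carrying $z$ makes the width $w+3=W$.

For large $\Lambda$, each indicator equals $\sigma(1-\sigma(\Lambda(y_r-z)))$ on the compact set. This takes two more layers of width $w+2$. The total depth is at most
$$
\sum_{s=1}^k\Big(\frac n{w(w+1)^s}+3\Big)\le\frac n{w^2}+3k .
$$
∎

### A.3 Proof of Lemma 3.6

We store the data in the coordinates of the vectors $y_c\in\mathbb R^w$ of Lemma 3.3, and select the relevant coordinates afterwards.

*Storage.* Call the integer $cw+r$, with $0\le r<w$, the slot of coordinate $r$ of $y_c$. Let $q=\lfloor w^2/d\rfloor\ge w(w-1)/d$. To the index $j=\ell q+i$, with $0\le i<q$, assign the slots $s_j,\dots,s_j+d-1$, where $s_j=\ell w^2+id$. Different indices receive disjoint slots, and $\lceil n/q\rceil$ blocks of vectors are used.

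The residues modulo $w$ of the slots of $j$ form a cyclic interval $S_j$ of length $d$. These slots lie either in one vector $y_c$ or in two consecutive vectors $y_c,y_{c+1}$ of block $\ell$. Accordingly,
$$
t_j:=\tfrac12\big(\lfloor s_j/w\rfloor+\lfloor(s_j+d-1)/w\rfloor\big)
$$
equals $c$ or $c+\frac12$.

We claim that the values $F(t_j)_r$, $r\in S_j$, of the interpolant can be prescribed arbitrarily. Fix $r$. Each assigned slot $cw+r$ gives one linear equation, which involves $y_{c,r}$ with a nonzero coefficient and at most one neighbour $y_{c\pm1,r}$. The equations for $c$ and $c+1$ belong to different indices, since $d<w$. They cannot refer to each other, because both indices would then own the slot $(c+1)w$. The references therefore contain no cycle, and the system is solved by substitution.

Choose $A_0,\dots,A_{w-1}\in\mathbb R^d$ such that any $d$ of them are independent. By the claim, we can arrange that
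$$
\sum_{r\in S_j}F(t_j)_r\,A_r=x_j\qquad\text{for all }j .
$$

*Selection.* Put $\vartheta_j=2\pi(s_j+(d-1)/2)/w$ and $u_j=(\cos\vartheta_j,\sin\vartheta_j)$. The quantity
$$
g_r(u_j)=\cos(2\pi r/w-\vartheta_j)-\cos(\pi d/w)
$$
is affine in $u_j$. It is positive for $r\in S_j$ and negative otherwise. Hence, for large $\Lambda$,
$$
x_j=\sum_{r=0}^{w-1}\sigma\big(F(t_j)_r+\Lambda g_r(u_j)\big)A_r-\sum_{r=0}^{w-1}\sigma\big(\Lambda g_r(u_j)\big)A_r . \tag{5}
$$

*Size.* Three divisions of integers below $nw^2$ produce $t_j$ and $s_j\bmod w$ from $j$. By Lemma 3.4, applied with width $W-1$ so that one more number can be carried, they take $C(1+\log n/\log W)$ layers. The vector $u_j$ depends only on $s_j\bmod w$, so one layer of $w$ neurons computes it by linear interpolation.

Lemma 3.3 then computes $F(t_j)$ in $\lceil n/q\rceil$ layers. With $u_j$ carried along, their width is $w+4=W$. The first sum in (5) takes one layer. The second is subtracted $w-d$ terms at a time, while $d$ neurons carry the running total and two carry $u_j$. This takes $\lceil w/(w-d)\rceil$ layers. Adding the depths gives the stated bound. ∎
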